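# Sharp Flatness Thresholds for Lean Walsh Transforms

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how flat a unit vector $x\in\mathbb R^d$ must be for a Lean Walsh transform with random signs to preserve its length with probability $1-1/n$. Fix the seed and the distortion, and let $k=\Theta(\log n)$. Liberty, Ailon and Singer proved that $\|x\|_\infty=O(k^{-1/2}d^{-\delta})$ suffices, where $\delta$ depends on the seed. We show that the true threshold is $(\log d/\log k)^{-\Theta(\log k)}$ when $k$ lies between a large constant and a small power of $d$. Their bound is tight when $k$ lies between an explicit power of $d$ and the number of rows.

For $C\log d\le k\le(\log d)^{O(1)}$, randomly permuting the input raises the threshold to $\Theta((\log d)/k)$, which is the threshold of feature hashing. No orthogonal preprocessing with $O(d)$ nonzero entries or $O(d)$ plane rotations, chosen independently of the signs, gains more than a further constant factor.

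The main tool is an exact inequality for tensor powers of equiangular tight frames. For Fourier seeds with $c$ columns and $c-1\ge2500$ rows, it determines the largest restricted eigenvalue of every order within a factor of 3.

## 1 Introduction

A random projection in the sense of Johnson and Lindenstrauss [2] preserves the length of any fixed vector, up to distortion $\varepsilon$, with probability $1-1/n$. Fast constructions [3, 4] work in two stages. An isometry $\Psi$ first spreads the vector over its coordinates, and a structured matrix then reduces the dimension. The cost of the first stage depends on how much spreading the second one needs.

Liberty, Ailon and Singer [1] proposed the Lean Walsh transform for the second stage. This $d^\alpha\times d$ matrix $A$ is a tensor power of a constant size seed, and it can be applied in $O(d)$ operations. Let $D$ be a diagonal matrix of random signs, and put $k=33\varepsilon^{-2}\log n$ and $\delta=(1-\alpha)/2$. They showed that $AD$ preserves every unit vector with $\|x\|_\infty=O(k^{-1/2}d^{-\delta})$. They also asked for a linear time $\Psi$ to complete the construction, and suggested permutations, wavelets and sparse orthogonal matrices.

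To our knowledge, the only earlier limit on this flatness bound is due to Freksen [5, Proposition 1.11]. He found a unit vector with $\|x\|_\infty=\Theta((\log n)^{-1/2})$ on which $AD$ fails (a complex vector if the seed is complex). For fixed $\varepsilon$, this leaves the whole factor $d^{-\delta}$ undecided. In contrast, tight thresholds are known for feature hashing [6] and for sparse projections [7].

In this paper we locate the threshold in the ranges listed in Table 1. For small $k$ it is governed by the coherence $\rho$ of the seed, a parameter that the bound of [1] does not involve. For example, for $n=d$ and fixed $\varepsilon$, the threshold is
$$\|x\|_\infty=\exp\Big(-(1+o(1))\frac{(\log\log d)^2}{4\log(1/\rho)}\Big).$$
Thus no power of $d$ has to be lost, but no bound of the form $1/\mathrm{poly}(k)$ is enough, whichever seed is fixed.

| | Matrix | Range | Threshold for $\lVert x\rVert_\infty$ |
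|---|---|---|---|
| Liberty, Ailon, Singer [1] | $AD$ | | $\Omega(k^{-1/2}d^{-\delta})$ |
| Freksen [5] | $AD$ | | $O(k^{-1/2})$ |
| Theorem 5.2 | $AD$ | $C\le k\le d^\kappa$ | $(\log d/\log k)^{-\Theta(\log k)}$ |
| Corollary 5.1 and [1] | $AD$ | $Cd^\beta\le k\le d^\alpha$ | $\Theta(k^{-1/2}d^{-\delta})$ |
| Corollary 5.2 | $AD$, seed $(c-1)\times c$, $c>2500$ | $C\le k\le d^\alpha/C$ | $s^{-1/2}$, where $s/W(s)=\Theta(k)$ |
| Theorem 6.1 | $AD\Psi$, best localized $\Psi$ | $C\log d\le k\le(\log d)^{O(1)}$ | $\Theta((\log d)/k)$ |

Table 1: Thresholds for unit vectors, with the seed and $\varepsilon$ fixed. The constant $C$ is large and $\kappa$ is small. The exponent $\beta$ and the explicit function $W$ are defined in Section 3, and localized matrices in Section 6.

The positive results rest on a comparison principle (Sections 3 and 4). For suitable convex functions $f$, the sum of $f(|\langle y,a\rangle|^2)$ over the columns $a$ of $A$ is maximized, among unit vectors $y$, by a column of $A$. This is a discrete analogue of the coherent state inequality of Lieb and Solovej [8]. Its consequence for restricted eigenvalues parallels the Faber–Krahn inequality of Nicola and Tilli [9].

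Several ingredients have earlier sources. For a single seed and $f(p)=p^2$, the inequality is due to Rastegin [10]. For $(c-1)\times c$ seeds, the sharp inequalities for power functions were conjectured by Holevo and Utkin [11] and proved by Zhang [12]. We use functions that vanish near zero, which isolate a single scale of the inner products. The test functions $(p-\theta)_+^2$ are borrowed from Bentkus [13], and bounding by an interpolating polynomial is used for frames in [14]. Kirshner and Samorodnitsky [15] proved that Hamming spheres are nearly extremal for a different operator, the noise operator of the Boolean cube. Our auxiliary Lemma 5.1 is an estimate of that kind.

Section 5 turns the norm bounds into bounds on the actual failure probability. Section 6 treats the preprocessing matrices suggested in [1].

## 2 Norm concentration and a converse

In this section $A$ is any complex matrix with unit columns $a_u$. The diagonal entries $\sigma_u$ of $D$ are independent uniform signs. For a real vector $x$, put
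$$Z(x)=\|ADx\|_2^2-\|x\|_2^2=\sum_{u\ne u'}\sigma_u\sigma_{u'}x_ux_{u'}\operatorname{Re}\langle a_u,a_{u'}\rangle .$$
Throughout, $0<\varepsilon\le1$ and logarithms are natural.

**Definition 2.1.** A vector $x\in\mathbb R^d$ is *$s$-flat* if $\|x\|_2=1$ and $\|x\|_\infty\le s^{-1/2}$. A random matrix $\Phi$ *succeeds* on a unit vector $x$ if $\Pr[\,|\|\Phi x\|_2^2-1|>\varepsilon\,]\le1/n$. Otherwise it *fails* on $x$.

Measuring lengths instead of squared lengths changes $\varepsilon$ by at most a factor of 3.

**Definition 2.2 ([1]).** Let $D_x$ be the diagonal matrix holding $x$, and let $\|x\|_A=\|AD_x\|_{2\to2}$. The set $\chi$ consists of the unit vectors with $\|x\|_A\le k^{-1/2}$.

For an integer $1\le s\le d$, let $\Lambda(s)$ be the largest squared spectral norm of a matrix formed by $s$ columns of $A$. We have
$$\|x\|_A^2=\max_{\|y\|_2=1}\sum_ux_u^2|\langle y,a_u\rangle|^2. \tag{1}$$
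For fixed $y$, the best $s$-flat vector puts weight $1/s$ on the $s$ largest inner products. Hence the maximum of $\|x\|_A^2$ over $s$-flat vectors is $\Lambda(s)/s$. In particular, $\Lambda(s)/s$ is nonincreasing.

**Lemma 2.1 (Hanson–Wright, see [16]).** *There is an absolute constant $C_0$ such that every real matrix $M$ satisfies*
$$\Pr\big[|\sigma^TM\sigma-\operatorname{tr}M|>\varepsilon\big]\le2\exp\Big(-\frac1{C_0}\min\Big\{\frac{\varepsilon^2}{\|M\|_F^2},\frac{\varepsilon}{\|M\|_{2\to2}}\Big\}\Big).$$

For a unit vector $x$, take $M=\operatorname{Re}(D_xA^*AD_x)$. This matrix is positive semidefinite with trace 1, so $\|M\|_F^2\le\|M\|_{2\to2}\le\|x\|_A^2$. We recover the criterion of [1], up to its constant:
$$\Pr[|Z(x)|>\varepsilon]\le2\exp\big(-\varepsilon^2/(C_0\|x\|_A^2)\big). \tag{2}$$

A vector outside $\chi$ may still be preserved. To prove actual failure we bias the signs.

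**Lemma 2.2.** *Let $x\in\mathbb R^d$ and $m\in[-\frac12,\frac12]^d$. If $\Delta=\|AD_xm\|_2^2-\|D_xm\|_2^2$ is positive, then*
$$\Pr[|Z(x)|>\Delta/2]\ge10^{-7}e^{-\|m\|_2^2}.$$

*Proof.* Let $\Pr_m$ be the law of independent signs with means $m_u$. Under this law, $Z=Z(x)$ has mean $\Delta$.

We use hypercontractivity [17, Theorem 10.21]. If independent finite random variables take each of their values with probability at least $\lambda$, then a multilinear polynomial of degree 2 in them satisfies $\|Z\|_{L_4}\le3\lambda^{-1/2}\|Z\|_{L_2}$. Here $\lambda=1/4$. By the Paley–Zygmund inequality for $Z^2$, the event $\mathcal E=\{|Z|>\Delta/2\}$ has $\Pr_m[\mathcal E]\ge\frac9{16}6^{-4}=1/2304$.

The density of $\Pr_m$ with respect to uniform signs is $\prod_u(1+m_u\sigma_u)$. By Cauchy–Schwarz,
$$2304^{-2}\le\Pr[\mathcal E]\prod_u(1+m_u^2)\le\Pr[\mathcal E]\,e^{\|m\|_2^2}.\qquad\square$$

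## 3 Lean Walsh transforms and Hamming balls

**Definition 3.1.** A *seed* is a matrix $A_1\in\mathbb C^{r\times c}$, with $2\le r<c$, whose columns $a_j$ ($j\in\mathbb Z_c$) are unit vectors satisfying $A_1A_1^*=(c/r)I$ and $|\langle a_i,a_j\rangle|=\rho$ for all $i\ne j$. Its *Lean Walsh transform* is $A=A_1^{\otimes\ell}$. We put $d=c^\ell$ and $\alpha=\log r/\log c$.

In other words, a seed is an equiangular tight frame. Every seed of [1] with more than one row qualifies, including the Fourier seeds, which have $r=c-1$. We do not need the entries to have equal modulus. From now on, constants depend only on the seed unless stated otherwise.

Every unit vector $y$ satisfies $\sum_j|\langle y,a_j\rangle|^2=c/r$. Taking $y=a_0$ gives $1+(c-1)\rho^2=c/r$, and so $0<\rho^2<1/2$.

We index the columns of $A$ by words $u\in\mathbb Z_c^\ell$ and write $|u|$ for the Hamming weight. Then
$$|\langle a_u,a_{u'}\rangle|=\rho^{|u-u'|}.$$

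**Definition 3.2.** Let $N_t=\binom\ell t(c-1)^t$ and $V_t=\sum_{j\le t}N_j$ be the sizes of the Hamming sphere and ball of radius $t$. Let $W(s)$ be the sum of the $s$ largest of the $d$ numbers $\rho^{2|u|}$. Put
$$t^*=\lceil(1-r/c)\ell\rceil,\qquad \beta=(1-r/c)\frac{\log\rho^{-2}}{\log c}.$$

For $r=c-1$ we have $\rho=1/r$ and $\beta=2\alpha/c$.

**Fact 3.1.** *The following hold.*

*i) $\Lambda(s)\ge W(s)\ge(s/c)^{1-\alpha}$, and $W(s)\ge s\rho^{2t}$ for $s\le V_t$.*

*ii) $W(V_t)=d^{1-\alpha}\Pr[\operatorname{Bin}(\ell,1-r/c)\le t]$.*

*iii) $W(V_{t^*})\ge\frac12d^{1-\alpha}=\frac12W(d)$, and $V_{t^*}\le\rho^{-2}d^{\beta+1-\alpha}$.*

*Proof.* Taking $y=a_0$ in (1) gives $\Lambda\ge W$. If $c^i\le s<c^{i+1}$, the words supported on the first $i$ positions show that $W(s)\ge(c/r)^i\ge(s/c)^{1-\alpha}$. The last claim of (i) is immediate.

Part (ii) follows from $N_j\rho^{2j}=\binom\ell j((c-r)/r)^j$ and $(c/r)^\ell=d^{1-\alpha}$. For (iii), use that the median of a binomial variable is at most its mean rounded up, and that $V_{t^*}\rho^{2t^*}\le d^{1-\alpha}$. $\square$

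**Definition 3.3.** A convex function $f$ on $[0,\infty)$ is *admissible* for the seed if, for all $w\ge0$ and all unit vectors $y\in\mathbb C^r$,
$$\sum_jf(w|\langle y,a_j\rangle|^2)\le f(w)+(c-1)f(w\rho^2). \tag{3}$$

Because (3) is required at every scale $w$, it passes to tensor powers with no loss.

**Lemma 3.1.** *If $f$ is admissible, then every $y\in\mathbb C^{r^\ell}$ satisfies*
$$\sum_uf(|\langle y,a_u\rangle|^2)\le\sum_uf(\|y\|_2^2\rho^{2|u|}).$$

*Proof.* We use induction on $\ell$. The cases $\ell=0$ and $y=0$ are equalities. Write $y=\sum_iy^{(i)}\otimes e_i$ with $y^{(i)}\in\mathbb C^r$, and let $y_j=(a_j^*\otimes I)y$. Then $\|y_j\|_2^2=\sum_i|\langle y^{(i)},a_j\rangle|^2$. So the vector $(\|y_j\|_2^2)_j$ is a convex combination of vectors $\|y\|_2^2(|\langle e,a_j\rangle|^2)_j$ with $\|e\|_2=1$.

By induction, the left side of the claim is at most $\sum_{u'}\sum_jf(\|y_j\|_2^2\rho^{2|u'|})$, where $u'\in\mathbb Z_c^{\ell-1}$. For each $u'$, apply convexity and (3) with $w=\|y\|_2^2\rho^{2|u'|}$. $\square$

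## 4 Sharp bounds on $\|\cdot\|_A$

Not every convex function is admissible. Otherwise, by majorization, we would have $\Lambda=W$, whereas $\Lambda(2)=1+\rho$ and $W(2)=1+\rho^2$. The following family works for every seed.

**Lemma 4.1.** *For every seed and every $\theta\ge0$, the function $(p-\theta)_+^2$ is admissible.*

*Proof.* By rescaling $\theta$ we may take $w=1$. Let $p_j=|\langle y,a_j\rangle|^2\le1$ and $\pi_j=p_j-\rho^2$, so that $\sum_j\pi_j=1-\rho^2$. We first derive Rastegin's bound [10] in the form
$$\sum_j\pi_j^2\le(1-\rho^2)^2. \tag{4}$$
Put $B=\sum_j\pi_ja_ja_j^*$ and $R=\sum_j\pi_j^2+\rho^2(1-\rho^2)$. Then $y^*By=R$, and equiangularity gives $\|B\|_F^2=(1-\rho^2)R$. Since $y^*By\le\|B\|_F$, we get $R\le1-\rho^2$, which is (4).

If $\theta\le\rho^2$, expanding the square and using (4) gives
$$\sum_j(p_j-\theta)^2=\sum_j(\pi_j+\rho^2-\theta)^2\le(1-\theta)^2+(c-1)(\rho^2-\theta)^2.$$
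If $\rho^2\le\theta\le1$, then $(p_j-\theta)_+\le\frac{1-\theta}{1-\rho^2}|\pi_j|$. So (4) bounds the left side of (3) by $(1-\theta)^2$. If $\theta\ge1$, both sides of (3) vanish. $\square$

**Theorem 4.1.** *Let $0\le t\le\ell$, and suppose that $\xi_t=\dfrac{t}{(\ell-t+1)(c-1)\rho^4}<1$. Then every unit vector $x$ satisfies*
$$\|x\|_A^2\le\rho^{2t}\Big(1+\|x\|_4^2\sqrt{N_t\,\xi_t/(1-\xi_t)}\Big).$$
*In particular,*
$$\rho^{2t}\le\frac{\Lambda(N_t)}{N_t}\le\rho^{2t}\Big(1+\sqrt{\xi_t/(1-\xi_t)}\Big).$$

*Proof.* Let $y$ be a unit vector, $p_u=|\langle y,a_u\rangle|^2$ and $\theta=\rho^{2t}$. Cauchy–Schwarz and Lemmas 3.1 and 4.1 give
$$\sum_ux_u^2p_u\le\theta+\|x\|_4^2\Big(\sum_u(p_u-\theta)_+^2\Big)^{1/2}\le\theta+\|x\|_4^2\Big(\sum_{j<t}N_j\rho^{4j}\Big)^{1/2}.$$
For $1\le j\le t$, the ratio of $N_{j-1}\rho^{4(j-1)}$ to $N_j\rho^{4j}$ is $\xi_j\le\xi_t$. The last sum is therefore at most $N_t\rho^{4t}\xi_t/(1-\xi_t)$. For the second claim, use Fact 3.1 and the bound $\|x\|_4^2\le s^{-1/2}$ for $s$-flat $x$. $\square$

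Thus Hamming spheres of radius $t=o(\ell)$ maximize $\|x\|_A$ among equally flat vectors, up to a factor $1+o(1)$. The theorem also shows that the worst case decreases in steps. For fixed $t\ge1$ and $\ell\to\infty$, we have $\Lambda(s)/s\to\rho^{2t}$ whenever $s\le N_t$ and $s/\ell^{t-1}\to\infty$.

Fix a constant $0<\tau\le1/2$ such that $\xi_t\le1/2$ for $t\le\tau\ell$. In this range $N_t\rho^{4t}$ increases with $t$, and
$$\Lambda(N_t)/N_t\le2\rho^{2t},\qquad N_t\ge\rho^{-4t}. \tag{5}$$

**Corollary 4.1.** *Let $t=\lceil\log(2k)/\log\rho^{-2}\rceil$, and suppose that $2\le t\le\tau\ell$. Then $\chi$ contains every $N_t$-flat vector, but not every $N_{t-2}$-flat vector.*

*Proof.* We have $2\rho^{2t}\le1/k<\rho^{2(t-2)}$. Apply (5) and Fact 3.1. $\square$

### 4.1 Large Fourier seeds

In [1], the exponent $\delta$ is made small by taking a large Fourier seed. For these seeds, Hamming balls are extremal up to an absolute constant at every size. To show this we need an admissible function of linear growth.

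Let $P(b)=1-\frac43b+\frac13b^4$ for $0\le b\le1$, and $P(b)=0$ for $b\ge1$. This function is convex and nonincreasing. For $\theta>0$, define the convex function
$$f_\theta(p)=\int_0^p\big(1-(\theta/q)^{1/4}\big)_+\,dq=p\,P\big((\theta/p)^{1/4}\big).$$

**Lemma 4.2.** *If $r=c-1\ge2500$, then $f_\theta$ is admissible for every $\theta>0$.*

*Proof.* Since $f_\theta(wp)=wf_{\theta/w}(p)$, we may take $w=1$. We may also assume that $b=\theta^{1/4}<1$, since otherwise both sides of (3) vanish.

The Gram matrix of the seed is $(c/r)(I-vv^*)$ for a unit vector $v$. Its diagonal forces $|v_j|^2=1/c$. After multiplying the columns by unit scalars, we may therefore assume that $\sum_ja_j=0$. The numbers $z_j=\langle y,a_j\rangle$ then satisfy
$$\sum_jz_j=0,\qquad\sum_j|z_j|^2=1+\rho,\qquad\rho=1/r. \tag{6}$$
The real and imaginary parts of $z$ each sum to zero. By convexity, it is enough to treat real vectors satisfying (6).

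For such a vector, Cauchy–Schwarz gives $z_j^2\le r(1+\rho-z_j^2)$, so $|z_j|\le1$. Choose the overall sign so that an entry of largest modulus is negative. Each positive entry then has $z_j^2\le(1+\rho)/2$. Hence all entries lie in $[-1,3/4]$.

Put $\phi(z)=P(b)z^2-f_\theta(z^2)$, which is nonnegative on $[-1,1]$. By (6), inequality (3) is equivalent to $\sum_j\phi(z_j)\ge r\phi(\rho)$. Let $Q(z)=(1+z)(\gamma z+\gamma_0)$ have the same value and derivative as $\phi$ at $\rho$. The vectors $z$ and $(-1,\rho,\dots,\rho)$ have the same sum and the same sum of squares, so
$$\sum_jQ(z_j)=Q(-1)+rQ(\rho)=r\phi(\rho).$$
It remains to prove that $Q\le\phi$ on $[-1,3/4]$.

Let $\zeta=\min\{b,P(b)\}$. For $z>0$,
$$\phi'(z)=2z\big[P(b)-(1-bz^{-1/2})_+\big].$$
Hence $\phi'(\rho)\le\min\{2\rho P(b),2b\sqrt\rho\}\le\zeta/25$. Since $\phi'(\rho)=\phi(\rho)/(1+\rho)+(1+\rho)\gamma$, we get $\gamma\le\zeta/25$. We now check three intervals.

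*On $[0,1/9]$.* The function $\phi$ is continuously differentiable. For $z<b^2$ we have $\phi''(z)=2P(b)$, and for $z>b^2$ we have $\phi''(z)\ge b(z^{-1/2}-8/3)\ge b/3$. Both bounds exceed $Q''=2\gamma$. Thus $\phi-Q$ is convex. It vanishes at $\rho$ together with its derivative, so it is nonnegative.

*On $[-1,0]$.* The previous case gives $\gamma_0=Q(0)\le0$. Since $Q(\rho)\ge0$, it follows that $\gamma\ge0$. Therefore $Q\le0\le\phi$ on this interval.

*On $[1/9,3/4]$.* Put $\nu=z^{-1/2}\in[2/\sqrt3,3]$. Then
$$Q(z)/z^2\le\zeta(1+\nu^2)/25,\qquad\phi(z)/z^2=P(b)-P(b\nu).$$
If $b\nu\ge1$, the second quantity is at least $\zeta$, which suffices. Otherwise, convexity of $P$ and $P(1)=0$ give
$$P(b)-P(b\nu)\ge(\nu-1)\frac{bP(b)}{1-b}\ge\tfrac23\zeta(\nu-1).$$
The last step uses $b/(1-b)\ge1$ when $b\ge1/2$, and $P(b)/(1-b)\ge2/3$ when $b\le1/2$. Finally, $\frac23(\nu-1)-(1+\nu^2)/25$ is concave and is positive at both endpoints. $\square$

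**Theorem 4.2.** *If $r=c-1\ge2500$, then for all $\ell$ and all $1\le s\le d$,*
$$W(s)\le\Lambda(s)\le3W(s).$$

*Proof.* The concave function $p-3f_\theta(p)$ attains its maximum $19\theta/8$ at $p=81\theta/16$. Hence $p\le3\theta+3f_\theta(p)$. Also $f_\theta(p)\le(p-\theta)_+$.

Let $\theta$ be the $s$-th largest of the numbers $\rho^{2|u|}$. For a unit vector $y$ and a set $S$ of $s$ words, Lemmas 3.1 and 4.2 give
$$\sum_{u\in S}|\langle y,a_u\rangle|^2\le3s\theta+3\sum_u(\rho^{2|u|}-\theta)_+=3W(s).$$
The lower bound is Fact 3.1. $\square$

The constant 2500 is not optimized, but some restriction on the seed is needed. The row space of a $2\times3$ seed contains a vector with two nonzero entries, so $\Lambda(2^\ell)=d^{1-\alpha}$. For large $\ell$ we have $2^\ell\le V_{\lfloor\ell/4\rfloor}$, and Fact 3.1(ii) shows that $W(2^\ell)$ is exponentially smaller.

## 5 The threshold for norm preservation

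We now show that $W$ limits the transform itself, and not only the sufficient condition $x\in\chi$. The bad vector is spread over translates of a Hamming ball with its core removed.

**Theorem 5.1.** *For every seed there is a constant $s_1$ with the following property. For every integer $s_1\le s\le d$ there is an $s$-flat vector $x$ such that, for all $0<\varepsilon\le1$,*
$$\Pr[|Z(x)|>\varepsilon]\ge10^{-7}\exp\big(-36\,\varepsilon s/W(s)\big).$$

*Proof.* Let $s_0=\min\{s,V_{t^*}\}$ and $W_0=W(s_0)$. By Fact 3.1, $W_0\ge W(s)/2$. Choose $0\le t<t^*$ with $V_t\le s_0\le V_{t+1}$.

*Removing the core.* Put $\omega_j=N_j\rho^{2j}$ and $\omega_{-1}=0$. Since $t\le(1-r/c)\ell$, for $1\le j\le t$ we have
$$\frac{\omega_{j-1}}{\omega_j}=\frac{jr}{(\ell-j+1)(c-r)}\le\frac jt .$$
This has two consequences. First, $W_0\ge\omega_t\ge t^t/t!\ge2^{t-1}$. Second, $(t-j)\omega_j\le t(\omega_j-\omega_{j-1})$ for $0\le j\le t$. Multiplying by $t-j$ and summing by parts gives
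$$\sum_{j\le t}(t-j)^2\omega_j\le t\sum_{j<t}\omega_j\le tW_0 .$$

Take $s_0$ words of smallest weight, and delete those of weight less than $t-2\sqrt t$. By the last inequality, the remaining set $T$ satisfies $\sum_{u\in T}\rho^{2|u|}\ge\frac34W_0$. Since $W_0\ge s_0\rho^{2t+2}$, we also have
$$\rho^{2|u|}\le\rho^{-2-4\sqrt t}\,W_0/s_0\qquad(u\in T). \tag{7}$$

*Packing translates.* Let $J=\lceil s/(2s_0)\rceil$, so that $Js_0\le s$ and $(J-1)s_0\le d/2$. We choose words $w_i$ and disjoint sets $T_i\subseteq T+w_i$, for $1\le i\le J$, with
$$\sum_{u\in T_i}|\langle a_{w_i},a_u\rangle|^2\ge\tfrac38W_0 .$$
At each step at most half of all words are in use. A uniformly random translate therefore keeps at least half of the sum in expectation, so the choice is possible.

For $u\in T_i$ let $v_i(u)=\operatorname{Re}\langle y_i,a_u\rangle$, and let $v_i$ vanish elsewhere. Here $y_i$ is either $a_{w_i}$ or $\sqrt{-1}\,a_{w_i}$, chosen so that $\|v_i\|_2^2\ge\frac3{16}W_0$. Then
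$$\|Av_i\|_2\ge\operatorname{Re}\langle y_i,Av_i\rangle=\|v_i\|_2^2 .$$
Choose signs with $\|A\sum_i\pm v_i\|_2^2\ge\sum_i\|Av_i\|_2^2$, and let $v$ be this signed sum scaled to unit length. It has at most $s$ nonzero entries. Disjointness of the supports and (7) give
$$\|Av\|_2^2\ge\tfrac3{32}W(s),\qquad\|v\|_\infty^2\le11\rho^{-2-4\sqrt t}/s .$$

We have $t\le1+\log_2W(s)$ and $W(s)\ge(s/c)^{1-\alpha}$. For a large enough $s_1$, it follows that
$$\|Av\|_2^2-1\ge W(s)/12,\qquad\|v\|_\infty^2\le W(s)/(144s).$$

*Biasing the signs.* Let $x$ equal $s^{-1/2}$ on a set of $s$ words containing the support of $v$, and zero elsewhere. Let $m=(36\varepsilon s/W(s))^{1/2}v$. Then $\|m\|_\infty\le1/2$, and Lemma 2.2 applies with $\Delta\ge3\varepsilon$. $\square$

**Corollary 5.1.** *For every seed there is a constant $C$ such that the following holds. If $\log n\ge C$ and $Cd^\beta\le\varepsilon^{-1}\log n\le d^\alpha$, then $AD$ fails on a unit vector with*
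$$\|x\|_\infty\le13\sqrt{\varepsilon/\log n}\;d^{-\delta}.$$

*Proof.* Take $s=\lfloor d^{1-\alpha}\log n/(144\varepsilon)\rfloor$. For large $C$ we have $\max\{s_1,V_{t^*}\}\le s\le d$, so $W(s)\ge d^{1-\alpha}/2$. Theorem 5.1 gives failure probability at least $10^{-7}n^{-1/2}>1/n$. $\square$

For fixed $\varepsilon$, the bound of [1] is therefore optimal in this range, up to a constant factor. For large Fourier seeds, combining (2) with Theorems 4.2 and 5.1 covers every level of flatness above a constant.

**Corollary 5.2.** *If $r=c-1\ge2500$ and $s_1\le s\le d$, then*
$$10^{-7}e^{-36\varepsilon s/W(s)}\le\max_{x\ s\text{-flat}}\Pr[|Z(x)|>\varepsilon]\le2e^{-\varepsilon^2s/(3C_0W(s))}.$$

### 5.1 Small $k$ and the dependence on $\varepsilon$

For small radii, the threshold depends on $\varepsilon^{-1}\log n$ rather than on $\varepsilon^{-2}\log n$, provided that $\varepsilon$ is not too small. To prove this we need a better bound on the Frobenius norm in Lemma 2.1.

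**Lemma 5.1.** *After decreasing $\tau$ if necessary, there is a constant $C$ such that for $1\le t\le\tau\ell$, every $N_t$-flat vector satisfies*
$$F(x):=\sum_{u,u'}x_u^2x_{u'}^2\rho^{2|u-u'|}\le C\rho^{4t}e^{Ct^2/\ell}.$$

*Proof.* Put $\eta=\rho^2<1/2$ and $h=t/\ell$, and define $q$ by $(c-1)\eta^q=h$. Taking $\tau$ small makes $q$ as large as we wish. The unit vectors $b_j=a_j\otimes\bar a_j$ have pairwise inner products $\eta$. We claim that
$$K:=\max_{\|y\|_2=1}\sum_j|\langle y,b_j\rangle|^q\le1+h+4qh^2/\eta^2 .$$

Write the largest of the $|\langle y,b_j\rangle|$ as $\sqrt{1-w^2}$, with $w\ge0$. Each of the others is at most $\eta+w$. For large $q$ there are three cases.

- If $w\ge1/4$, the sum is at most $ce^{-q/32}\le1$.
- If $\eta/q\le w<1/4$, it is at most $e^{-\eta^2/(2q)}+c(3/4)^q\le1$.
- If $w<\eta/q$, it is at most $1-qw^2/4+h(1+2qw/\eta)\le1+h+4qh^2/\eta^2$.

This proves the claim.

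Let $b_u$ be the tensor products of the $b_j$. The function $p^{q/2}$ is convex and homogeneous, so the induction of Lemma 3.1 gives $\sum_u|\langle y,b_u\rangle|^q\le K^\ell$ for unit $y$. By Hölder's inequality,
$$F(x)^{1/2}=\Big\|\sum_ux_u^2b_u\Big\|_2\le(K^\ell/N_t)^{1/q}.$$
Using $t!\le e\sqrt t\,(t/e)^t$ and $h\le1/2$, we have
$$N_t\ge\frac{(c-1)^t(\ell-t)^t}{t!}\ge\frac{\eta^{-qt}e^{t-2th-1}}{\sqrt t}.$$
Consequently
$$F(x)^{1/2}\le\eta^t\exp\Big(\frac{4th}{\eta^2}+\frac{2th+1+\frac12\log t}{q}\Big).$$
If $t\le\ell^{2/3}$, then $\log t\le2\log(\ell/t)=O(q)$. Otherwise $\log t\le3\ell^{1/3}\le3th$. In both cases the exponent is $O(1+t^2/\ell)$. $\square$

**Theorem 5.2.** *For every seed there are constants $C,\kappa>0$ and an integer $t_0$ such that the following holds. Suppose that $C\le\log n\le d^\kappa$ and $e^{-\sqrt{\log d}}\le\varepsilon\le1$, and let*
$$t=\Big\lceil\frac{\log(\varepsilon^{-1}\log n)}{\log\rho^{-2}}\Big\rceil .$$
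*Then $AD$ succeeds on every $N_{t+t_0}$-flat vector, and fails on some $N_{t-t_0}$-flat vector.*

*Proof.* We choose $\kappa$, then $t_0$, then $C$. A large $C$ forces both $L=\log n$ and $\ell$ to be large, so we may assume that $t_0<t$ and $t_0\le\sqrt\ell$.

Put $t'=t+t_0$. Then $t'=O(\log L+\sqrt\ell)$ and $t'^2/\ell=O(\kappa\log L+1)$, with constants independent of $\kappa$ and $t_0$. For small $\kappa$ we therefore have $t'\le\tau\ell$, and the exponential factor in Lemma 5.1 is $O(L)$.

Let $x$ be $N_{t'}$-flat, and let $M=\operatorname{Re}(D_xA^*AD_x)$. Since $\rho^{2t}\le\varepsilon/L$, inequality (5) and Lemma 5.1 give
$$\|M\|_{2\to2}\le2\rho^{2t_0}\varepsilon/L,\qquad\|M\|_F^2\le F(x)=O(\rho^{4t_0}\varepsilon^2/L).$$
For large $t_0$, Lemma 2.1 bounds the failure probability by $2e^{-2L}\le1/n$.

For the other direction take $s=N_{t-t_0}$, which is at least $\ell\ge s_1$. By Fact 3.1,
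$$\varepsilon s/W(s)\le\varepsilon\rho^{-2(t-t_0)}\le\rho^{2t_0-2}L .$$
For large $t_0$, Theorem 5.1 gives failure probability at least $10^{-7}e^{-L/2}>1/n$. $\square$

Since $(\ell/t)^t\le N_t\le(ec\ell/t)^t$, the threshold for $\|x\|_\infty$ is $(\ell/t)^{-\Theta(t)}$. If $t\to\infty$ and $t=o(\ell)$, it is $(\ell/t)^{-(1/2+o(1))t}$. This gives the formulas in the introduction. The threshold tends to zero with $d$ even when $\varepsilon$ and a large $n$ are held fixed.

## 6 Choosing $\Psi$

The bad vectors above depend on the order of the coordinates, so preprocessing should help. We determine by how much, for a class that covers the natural forms of the suggestions in [1].

**Definition 6.1.** An orthogonal $d\times d$ matrix is *$\mu$-localized* if at least half of its rows contain an entry of modulus at least $\mu$.

**Fact 6.1.** *Signed permutations are $1$-localized. Orthogonal matrices with at most $bd$ nonzero entries are $(2b)^{-1/2}$-localized. Orthogonal dyadic wavelet transforms with filters of length $b$ are $b^{-1/2}$-localized. Products of $bd$ plane rotations and any number of signed permutations are $4^{-b}$-localized.*

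*Proof.* In the first three cases, at least half of the rows have at most $1$, $2b$ and $b$ nonzero entries, respectively.

For the last case we use Ailon's potential $-\sum_{u,i}\Psi_{ui}^2\log_2\Psi_{ui}^2$ [18]. A rotation of two rows preserves the sum $w_i$ of their squared entries in column $i$. It changes the contribution of that column by at most $w_i$, and $\sum_iw_i=2$. So the potential is at most $2bd$. At least half of the rows then have entropy at most $4b$, and each of these has a squared entry at least $2^{-4b}$. $\square$

**Theorem 6.1.** *For every seed and every $0<\mu\le1$ there are constants $C,\kappa>0$ such that the following holds when $n\ge d^C$ and $\varepsilon^{-1}\log n\le d^\kappa$. Put*
$$j=\Big\lfloor\frac{\log n}{2\log d}\Big\rfloor,\qquad t=\min\{i:N_i\ge j\},\qquad s^*=\varepsilon^{-1}j^2\rho^{2t}.$$

*i) If $\Pi$ is a uniformly random permutation independent of $D$, then $AD\Pi$ succeeds on every $Cs^*$-flat vector.*

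*ii) If $\Psi$ is drawn independently of $D$ from any distribution on $\mu$-localized matrices, then $AD\Psi$ fails on some $(s^*/C)$-flat vector.*

*Proof.* We take $\kappa$ small and then $C$ large, which makes $j$ and $d$ large. By (5), we have $1\le t\le\tau\ell$ and $j>N_{t-1}\ge\rho^{-4(t-1)}$. Hence
$$j\rho^{2t}\ge\rho^2\sqrt j,\qquad\rho^2j^{3/2}\le s^*\le d^{2\kappa}. \tag{8}$$

*Part (i).* Let $x$ be $Cs^*$-flat, $z=\Pi x$ and $h=\lfloor e^{\ell/13}\rfloor$. Call the $h$ coordinates of $x$ of largest modulus *heavy*. Every other coordinate has square at most $1/h$.

Reveal the positions of the heavy coordinates one at a time. Call a position *crowded* if it is within distance $\ell/4$ of an earlier one. Since $c\ge3$, Hoeffding's inequality shows that a ball of radius $\ell/4$ has at most $de^{-\ell/3}$ words. Each position is thus crowded with conditional probability at most $2he^{-\ell/3}$. The probability that at least $i$ positions are crowded is at most
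$$(2h^2e^{-\ell/3})^i\le e^{-i\ell/6}.$$
So with probability at least $1-1/(2n)$, there are at most $C_1j$ crowded positions, where $C_1$ is an integer depending on the seed. Fix such a permutation.

Let $E$ be the set of heavy positions within distance $\ell/8$ of another heavy position. An uncrowded member of $E$ is within distance $\ell/8$ of a later position, and that position is crowded. Two uncrowded members cannot share such a position, since they would be within distance $\ell/4$ of each other. Hence $|E|\le2C_1j$.

Let $z_E$ be the restriction of $z$ to $E$. Since $2C_1j>N_{t-1}$, inequality (5) and the monotonicity of $\Lambda(s)/s$ give, for every choice of signs,
$$|Z(z_E)|\le\Lambda(2C_1j)\,\|z_E\|_2^2\le2\rho^{2t-2}(2C_1j)^2\|x\|_\infty^2\le\varepsilon/2 .$$

The remainder $Z(z)-Z(z_E)$ is a quadratic form $\sigma^TM\sigma$ with zero diagonal. The pairs of heavy positions that occur in it are at distance more than $\ell/8$. We split all other pairs at distance $\gamma\ell$ and obtain
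$$\|M\|_F^2\le\rho^{\ell/4}+2\big(\rho^{2\gamma\ell}+V_{\lfloor\gamma\ell\rfloor}/h\big).$$
Choose the constant $\gamma>0$ so that $V_{\lfloor\gamma\ell\rfloor}\le(ec/\gamma)^{\gamma\ell}\le e^{\ell/26}$. For small $\kappa$ and large $d$, this gives $\|M\|_F\le d^{-2\kappa}\le\varepsilon/(d^\kappa\log n)$. By Lemma 2.1, the remainder exceeds $\varepsilon/2$ in modulus with probability at most $1/(2n)$. This proves (i).

*Part (ii).* Let $s=\lfloor\mu^2s^*/4096\rfloor$. By (8), $j\le s\le d$. Draw $x$ with a uniformly random support of size $s$ and independent uniform entries $\pm s^{-1/2}$ on it. By averaging, it is enough to show that for each fixed $\mu$-localized $\Psi$, the vector $z=\Psi x$ satisfies $\Pr_{x,D}[|Z(z)|>\varepsilon]>1/n$.

Translate a set of $j$ words of weight $t$ by a uniformly random word. Averaging gives a word $w$ and a set $R$ of rows with $j/2\le|R|\le j$, such that each $u\in R$ has $|u-w|=t$ and an entry $|\Psi_{u,i(u)}|\ge\mu$.

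With probability at least $d^{-j}$, the support of $x$ contains all the indices $i(u)$. Condition on this. By considering the sign of $x_{i(u)}$, we see that each $u\in R$ satisfies $|z_u|\ge\mu/\sqrt s$ with probability at least $1/2$. So with probability at least $1/3$, the set $U$ of such rows has size at least $|R|/4\ge j/8$. Fix such an $x$.

Let $g_u=\rho^{-t}\operatorname{Re}\langle y,a_u\rangle$ for $u\in U$, and let $g$ vanish elsewhere. Choose $y\in\{a_w,\sqrt{-1}\,a_w\}$ so that $\|g\|_2^2\ge j/16$. We have $\|g\|_\infty\le1$ and $\|Ag\|_2\ge\rho^t\|g\|_2^2$. By (8) we may assume that $j\rho^{2t}\ge32$, and then
$$\|Ag\|_2^2-\|g\|_2^2\ge j^2\rho^{2t}/512 .$$

Apply Lemma 2.2 to $z$, with $m_u=\mu g_u/(2\sqrt s\,z_u)$ on $U$ and $m_u=0$ elsewhere. Here $\|m\|_\infty\le1/2$, $\|m\|_2^2\le j/4$, and $\Delta\ge\mu^2j^2\rho^{2t}/(2048s)\ge2\varepsilon$. The total failure probability is at least
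$$\tfrac13d^{-j}\cdot10^{-7}e^{-j/4}>d^{-2j}\ge1/n.\qquad\square$$

If in addition $\log n\le(\log d)^{O(1)}$, then $t=O(1)$. The best threshold over all $\mu$-localized preprocessing is then
$$\|x\|_\infty=\Theta\Big(\sqrt\varepsilon\,\frac{\log d}{\log n}\Big).$$
By [6], this is also the threshold of feature hashing into $d^\alpha$ buckets. In this range the dense transform and a matrix with one nonzero entry per column need the same flatness, up to a constant factor.

## 7 Conclusion and open problems

For a fixed seed and fixed distortion, the factor $d^{-\delta}$ in the bound of [1] is necessary once $k$ exceeds a constant times $d^\beta$. For $k$ between a large constant and $d^\kappa$, the required flatness is instead the size of a Hamming sphere of radius $\log k/\log\rho^{-2}+O(1)$. For large Fourier seeds, the function $W$ describes both ranges and the transition between them. In the range of Theorem 6.1, a random permutation is an optimal localized preprocessing, up to a constant factor.

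Three questions remain. For a general seed, the threshold between $k=d^\kappa$ and $k=d^\beta$ is not determined, and the $2\times3$ example shows that Hamming balls need not be extremal there. The exact dependence on $\varepsilon$ is not determined outside the ranges of Theorems 5.2 and 6.1. Finally, our lower bounds concern Lean Walsh transforms and localized preprocessing. They do not decide whether some other linear time isometry maps every vector into $\chi$ with high probability.
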